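# A short proof of the relationship between maximum principle and dynamic programming under intermediate and final state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bokanowski, Désilles and Zidani related the co-state of a control problem with intermediate and final state constraints to the generalized gradients of an auxiliary value function. We give a short, self-contained proof of their theorem. The control set is compact and the data are locally Lipschitz in the state. The dynamics and running cost are measurable in time and have linear growth. No controllability or convexity is assumed, and abnormal solutions are covered. The proof applies Fermat's rule to a function of finitely many variables and does not invoke any maximum principle. The partial sensitivity relation is obtained at every time. The general relation, which involves the Hamiltonian, is obtained almost everywhere, and everywhere when the dynamics and running cost are continuous. An example shows that it can fail at individual times otherwise.

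**Mathematics Subject Classification.** 49K15, 49L20, 49J52.

**Keywords and phrases.** Maximum principle, dynamic programming, intermediate state constraints, sensitivity relations, generalized gradients.

## 1. Introduction

The purpose of this paper is to simplify the proof of the main theorem of Bokanowski, Désilles and Zidani [4]. Given times $0=t_0<t_1<\dots<t_m=T$, a compact set $U\subset\mathbb R^r$ and a point $x_0\in\mathbb R^d$, that theorem concerns the problem

$$
\begin{aligned}
\text{minimize}\quad&\varphi(\mathbf x(T))+\int_0^T\ell(t,\mathbf x(t),\mathbf u(t))\,dt\\
\text{subject to}\quad&\dot{\mathbf x}(t)=f(t,\mathbf x(t),\mathbf u(t)),\quad \mathbf u(t)\in U\ \text{ a.e.},\quad \mathbf x(0)=x_0,\\
&g_i(\mathbf x(t_i))\le0,\quad i=1,\dots,m.
\end{aligned}\tag{1.1}
$$

Without state constraints, and when the value function $V$ is smooth, the co-state and the maximized Hamiltonian along an optimal trajectory are the derivatives of $V$ in space and in time. If the data are differentiable in the state, this remains true in terms of superdifferentials; see [12] and the account in [5]. If they are only Lipschitz, the co-state is not unique and has to be selected. Clarke and Vinter [7] found one satisfying the partial relation $\mathbf p\in\partial_xV$ almost everywhere and at the endpoints. Vinter [10] found one satisfying the general relation $(\mathcal H,\mathbf p)\in\partial_{t,x}V$. Bettiol, Frankowska and Vinter [3] obtained both relations for a single co-state.

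With the constraints of (1.1), the value function may be discontinuous or infinite. In [4] it is replaced by the auxiliary value function $w$ of Altarovici, Bokanowski and Zidani [1], and both relations are established for $w$. The proof there continues the method of [7, 10]. It builds a perturbed control problem with three additional controls, whose penalties are justified by a Dini derivative inequality. This problem is rewritten as a multiprocess, and the nonsmooth maximum principle is applied to it. The relations then follow by separation and a passage to the limit.

Our proof never varies the optimal control. It rests on three observations.

1. Along the flow of the optimal control, $w$ is nondecreasing between constraint times. Hence the average of $w$ along this flow over a short interval lies between its values at the two ends.
2. Given finitely many functions sandwiched in this way, Fermat's rule yields a co-state that is approximately a multiple of a generalized gradient of each. Using $w(s,\cdot)$ itself gives the partial relation. Using the average gives the general relation and the maximality condition together.
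3. All the conditions are closed conditions on one compact set of multipliers, so finitely many times suffice.

Several ingredients are borrowed. Impulsive perturbations of the state, penalized through generalized gradients of the value function, go back to [7, 10]. The accumulation of penalties inside a maximum of intermediate costs is taken from [4, Section 5]. Mollifying Lipschitz dynamics is Warga's method [11]. Passing from finite-dimensional problems to a maximum principle by the finite intersection property is the scheme of Dubovitskii and Milyutin; see [8]. Reading the maximality condition off the Hamilton–Jacobi equation is a classical idea, made rigorous by Barron and Jensen [2]. The second observation is close in spirit to nonsmooth sandwich theorems [9]. Our contribution is the use of the averages, together with the resulting reduction of the whole theorem to finite dimensions.

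Under the hypotheses of Section 2, we obtain Theorems 3.4 and 3.6 of [4] without their convexity assumption, and with the partial relation at every time instead of almost every time. One assertion needs a correction. In [4] the general relation is stated at every time for data that are only measurable in time. In that literal form it is false (Remark 3.3). We prove it almost everywhere for measurable data and everywhere for continuous $f$ and $\ell$. We also prove it everywhere for measurable data once the Hamiltonian is redefined on a null set of times.

Section 2 fixes the hypotheses and Section 3 states the results. Section 4 treats finitely many times, and Section 5 completes the proof.

## 2. Setting and hypotheses

### 2.1. Notation and preliminaries

We write $\mathbb B$ for the closed unit ball. The generalized gradient of a locally Lipschitz function $h$ on $\mathbb R^N$ is the nonempty compact convex set

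$$
\partial h(a)=\bigcap_{r>0}\overline{\mathrm{co}}\,\{\nabla h(a'):\ |a'-a|\le r,\ a'\notin E\}.\tag{2.1}
$$

Here $E$ is any null set outside which $h$ is differentiable; the result does not depend on $E$. For a function defined on a closed strip $[t',t'']\times\mathbb R^N$, we use (2.1) with $a'$ in the interior of the strip. At boundary points this gives a subset of the generalized gradient of any Lipschitz extension. In both cases $\partial h$ has closed graph.

We use the following standard facts [6, Chapter 2].

**(C1)** Given $a$ and $\varepsilon>0$, we have $\partial h(a')\subset\partial h(a)+\varepsilon\mathbb B$ for $a'$ near $a$. By the mean value theorem, for $a',a''$ near $a$,
$$h(a')-h(a'')\le\max\{\kappa\cdot(a'-a''):\ \kappa\in\partial h(a)+\varepsilon\mathbb B\}.$$

**(C2)** At a local minimum, $0\in\partial h$. Moreover, $\partial(h_1+h_2)\subset\partial h_1+\partial h_2$, and $\partial(h\circ Y)\subset DY^\top\partial h(Y)$ when $Y$ is of class $C^1$. The generalized gradient of a finite maximum lies in the convex hull of those of the functions attaining it. The generalized gradient of the support function of a compact convex set $K$ lies in $K$.

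### 2.2. The auxiliary value function

Controls are measurable functions with values in $U$. We assume the following.

**(H₀)** $U$ is nonempty and compact.

**(H₁)** The map $G=(f,\ell):[0,T]\times\mathbb R^d\times U\to\mathbb R^{d+1}$ is measurable in $t$. For $t$ outside a null set, $G(t,\cdot,\cdot)$ is continuous and
$$|G(t,x,u)|\le c(1+|x|),\qquad |G(t,x,u)-G(t,x',u)|\le k_R|x-x'|\quad\text{if }|x|,|x'|\le R,$$
where $c$ and $k_R$ do not depend on $(t,u)$.

**(H₂)** The functions $\varphi,g_1,\dots,g_m:\mathbb R^d\to\mathbb R$ are locally Lipschitz.

These are the hypotheses of [4], without the growth conditions on $\varphi,g_i$ and without the convexity assumption. Define

$$
w(t,x,z)=\inf_{\mathbf u}\ \max\Big(\varphi(\mathbf x(T))-\mathbf z(T),\ \max_{i\ge1,\ t_i\ge t}g_i(\mathbf x(t_i))\Big),
$$

where $\dot{\mathbf x}=f(\cdot,\mathbf x,\mathbf u)$, $\dot{\mathbf z}=-\ell(\cdot,\mathbf x,\mathbf u)$ and $(\mathbf x,\mathbf z)(t)=(x,z)$.

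Let $I_1=[0,t_1]$ and $I_j=(t_{j-1},t_j]$ for $j\ge2$. For $t\in I_j$, the symbol $\partial_{t,x,z}w$ refers to the restriction of $w$ to $I_j\times\mathbb R^{d+1}$. This restriction has a locally Lipschitz extension to the closed strip (Lemma 4.1). The Hamiltonians are

$$
H(t,x,u,p_x,p_z)=-f(t,x,u)\cdot p_x+\ell(t,x,u)\,p_z,\qquad \mathcal H(t,x,p_x,p_z)=\sup_{u\in U}H(t,x,u,p_x,p_z).
$$

## 3. Main results

**Theorem 3.1.** *Assume (H₀)–(H₂). Let $(\bar{\mathbf x},\bar{\mathbf u})$ be a solution of (1.1), with optimal cost $z_0$, and put*
$$\bar{\mathbf z}(t)=z_0-\int_0^t\ell(s,\bar{\mathbf x}(s),\bar{\mathbf u}(s))\,ds.$$
*There exist numbers $\lambda_0,\dots,\lambda_m$ and a co-state $\bar{\mathbf p}:[0,T]\to\mathbb R^d$, Lipschitz on each $I_j$, for which (i)–(v) below hold. We write*
$$\mathbf q(t)=\lambda_0+\sum_{i=j}^m\lambda_i\quad(t\in I_j),\qquad \mathcal H[t]=\mathcal H(t,\bar{\mathbf x}(t),\bar{\mathbf p}(t),-\lambda_0).$$

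*(i) Non-triviality: $\lambda_i\ge0$, $\sum_{i=0}^m\lambda_i=1$, and $\lambda_ig_i(\bar{\mathbf x}(t_i))=0$ for $i\ge1$.*

*(ii) Co-state equation:*
$$
\begin{aligned}
\dot{\bar{\mathbf p}}(t)&\in\partial_xH(t,\bar{\mathbf x}(t),\bar{\mathbf u}(t),\bar{\mathbf p}(t),-\lambda_0)&&\text{a.e.},\\
\bar{\mathbf p}(t_i^-)&\in\bar{\mathbf p}(t_i^+)+\lambda_i\partial g_i(\bar{\mathbf x}(t_i)),&&1\le i<m,\\
\bar{\mathbf p}(T)&\in\lambda_0\partial\varphi(\bar{\mathbf x}(T))+\lambda_m\partial g_m(\bar{\mathbf x}(T)).
\end{aligned}
$$

*(iii) Maximality: $H(t,\bar{\mathbf x}(t),\bar{\mathbf u}(t),\bar{\mathbf p}(t),-\lambda_0)=\mathcal H[t]$ a.e.*

*(iv) General sensitivity relation: for every $t\in[0,T]$,*
$$
(\mathbf h(t),\bar{\mathbf p}(t),-\lambda_0)\in\mathbf q(t)\,\partial_{t,x,z}w(t,\bar{\mathbf x}(t),\bar{\mathbf z}(t)),\tag{3.1}
$$
*where $\mathbf h$ is a function such that $\mathbf h(t)=\mathcal H[t]$ for almost every $t$, and for every $t\in I_j$ at which $\mathcal H[\cdot]|_{I_j}$ is continuous. In particular, $\mathbf h=\mathcal H[\cdot]$ everywhere if $f$ and $\ell$ are continuous.*

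*(v) Partial sensitivity relations:*
$$
\begin{aligned}
(\bar{\mathbf p}(t),-\lambda_0)&\in\mathbf q(t)\,\partial_{x,z}w(t,\bar{\mathbf x}(t),\bar{\mathbf z}(t))&&\text{for every }t\in[0,T],\\
(\bar{\mathbf p}(t_i^\pm),-\lambda_0)&\in\mathbf q(t_i^\pm)\,\partial_{x,z}w(t_i^\pm,\bar{\mathbf x}(t_i),\bar{\mathbf z}(t_i))&&\text{for }1\le i<m.
\end{aligned}
$$

Since $\mathbf q(0)=1$, assertion (v) includes $(\bar{\mathbf p}(0),-\lambda_0)\in\partial_{x,z}w(0,x_0,z_0)$. For Mayer problems, the variable $z$ can instead be frozen.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, suppose that $\ell\equiv0$. Then $\lambda_0,\dots,\lambda_m$ and $\bar{\mathbf p}$ can be chosen so that (i)–(iii) hold and, with $\mathbf h$ as described in (iv),*
$$
(\mathbf h(t),\bar{\mathbf p}(t))\in\mathbf q(t)\,\partial_{t,x}w(t,\bar{\mathbf x}(t),z_0),\qquad
\bar{\mathbf p}(t)\in\mathbf q(t)\,\partial_xw(t,\bar{\mathbf x}(t),z_0)
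$$
*for every $t\in[0,T]$. The second inclusion also holds at $t_i^\pm$ for $1\le i<m$.*

**Remark 3.3.** For measurable data, $\mathbf h(t)$ cannot always be taken equal to $\mathcal H[t]$ at every time, as it is in [4, (3.7)]. Let $d=m=1$, $U=\{0\}$, $\ell=0$, $\varphi(x)=x$ and $g_1=-1$. Let $f=1$ at $t=T/2$ and $f=0$ at all other times. All the hypotheses of [4] hold, and $w=\max(x-z,-1)$. Conditions (i) and (ii) force $\lambda_0=1$ and $\bar{\mathbf p}\equiv1$. Then $\mathcal H[T/2]=-1$, whereas $\partial_{t,x,z}w=\{(0,1,-1)\}$ along the trajectory. Continuity of the Hamiltonian is in fact used in the proof of [4, Theorem 4.1] to pass from almost every time to every time.

## 4. Sensitivity relations at finitely many times

We treat both theorems at once. Put $t_{m+1}=T$, and use the following notation, where $1\le i\le m$.

| | state $y\in\mathbb R^N$ | dynamics $F$ | $\psi_i(y)$ | $\psi_{m+1}(y)$ | $\bar{\mathbf y}$ |
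|---|---|---|---|---|---|
| Theorem 3.1 | $(x,z)$ | $(f,-\ell)$ | $g_i(x)$ | $\varphi(x)-z$ | $(\bar{\mathbf x},\bar{\mathbf z})$ |
| Theorem 3.2 | $x$ | $f$ | $g_i(x)$ | $\varphi(x)-z_0$ | $\bar{\mathbf x}$ |

In both cases $\psi_i(\bar{\mathbf y}(t_i))\le0$ for $i\le m$, and $\psi_{m+1}(\bar{\mathbf y}(T))=0$. Set $\bar F(t,y)=F(t,y,\bar{\mathbf u}(t))$, and let $\Phi_{t,s}$ be the flow of $\bar F$ from time $s$ to time $t$. By Gronwall's lemma, trajectories starting in a bounded set remain in a fixed ball. On that ball $F$ is bounded and uniformly Lipschitz in $y$, for $t$ outside the null set of (H₁).

### 4.1. The value function between constraint times

For $1\le j\le m$ and $(t,y)\in[t_{j-1},t_j]\times\mathbb R^N$, let

$$
V_j(t,y)=\inf_{\mathbf u}\ \max_{j\le i\le m+1}\psi_i(\mathbf y(t_i)),\qquad\text{where }\dot{\mathbf y}=F(\cdot,\mathbf y,\mathbf u),\quad\mathbf y(t)=y.
$$

Put also $V_{m+1}(T,\cdot)=\psi_{m+1}$. For $t\in I_j$, the function $V_j$ equals $w$ (with $z=z_0$ in the case of Theorem 3.2).

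**Lemma 4.1.** *For $1\le j\le m$:*

*(a) $V_j$ is locally Lipschitz on $[t_{j-1},t_j]\times\mathbb R^N$;*

*(b) $V_j$ is nondecreasing along every trajectory of $F$ in this strip;*

*(c) $V_j(t_j,\cdot)=\max\big(\psi_j,\,V_{j+1}(t_j,\cdot)\big)$;*

*(d) $V_j(t,\bar{\mathbf y}(t))=0$ for all $t\in[t_{j-1},t_j]$.*

*Proof.* By Gronwall's lemma, each $\mathbf y(t_i)$ with $i\ge j$ is locally Lipschitz in $(t,y)$, uniformly in $\mathbf u$. This gives (a). Concatenating controls gives (b). When $t=t_j$, the term $\psi_j(\mathbf y(t_j))$ does not depend on the control, which gives (c).

The control $\bar{\mathbf u}$ shows that $V_j(t,\bar{\mathbf y}(t))\le0$. If this value were negative, some control on $[t,T]$ would make $\psi_i(\mathbf y(t_i))<0$ for all $i\ge j$. Preceded by $\bar{\mathbf u}$ on $[0,t]$, it would be feasible for (1.1) with cost less than $z_0$. This proves (d). ∎

### 4.2. Averages along the optimal flow

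For $t_{j-1}\le s\le s+\delta\le t_j$, define locally Lipschitz functions by

$$
W_{j,s,0}(y)=V_j(s,y),\qquad W_{j,s,\delta}(y)=\frac1\delta\int_s^{s+\delta}V_j(t,\Phi_{t,s}(y))\,dt\quad(\delta>0).
$$

By Lemma 4.1(b),

$$
V_j(s,y)\le W_{j,s,\delta}(y)\le V_j(s+\delta,\Phi_{s+\delta,s}(y)).\tag{4.1}
$$

Fix a countable dense set $U_0\subset U$. Call $s\in(t_{j-1},t_j)$ *regular* if it lies outside the null set of (H₁) and is a Lebesgue point of $t\mapsto\bar F(t,\bar{\mathbf y}(t))$ and of $t\mapsto F(t,\bar{\mathbf y}(t),u)$ for every $u\in U_0$. Almost every time is regular.

For regular $s$, let $\Gamma_j(s)$ be the set of $\beta\in\mathbb R^N$ such that, with $\alpha=-\beta\cdot\bar F(s,\bar{\mathbf y}(s))$,

$$
(\alpha,\beta)\in\partial V_j(s,\bar{\mathbf y}(s))\qquad\text{and}\qquad\alpha+\beta\cdot F(s,\bar{\mathbf y}(s),u)\ge0\quad\text{for all }u\in U.\tag{4.2}
$$

This set is compact and convex. The two conditions in (4.2) are the general sensitivity relation and the maximality condition.

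**Lemma 4.2.** *Let $s\in(t_{j-1},t_j)$ be regular and let $\varepsilon>0$. For all small $\delta>0$,*
$$\partial W_{j,s,\delta}(\bar{\mathbf y}(s))\subset\Gamma_j(s)+\varepsilon\mathbb B.$$

*Proof.* Write $V=V_j$ and $W_\delta=W_{j,s,\delta}$. Let $u\in U_0$. By Fubini's theorem, for almost every $(t,y)$ the time $t$ is a Lebesgue point of $F(\cdot,y,u)$. The trajectory issued from $(t,y)$ with constant control $u$ then has right derivative $F(t,y,u)$. By Rademacher's theorem and Lemma 4.1(b), there is therefore a null set $E$ outside which $V$ is differentiable and

$$
\partial_tV(t,y)+\nabla_yV(t,y)\cdot F(t,y,u)\ge0\quad\text{for all }u\in U_0.\tag{4.3}
$$

The map $(t,y)\mapsto(t,\Phi_{t,s}(y))$ is locally bi-Lipschitz. Hence almost every $y$ is *generic* in the following sense: for almost every $t\in[s,t_j]$, the map $\Phi_{t,s}$ is differentiable at $y$ and $(t,\Phi_{t,s}(y))\notin E$.

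Take a generic $y$ with $|y-\bar{\mathbf y}(s)|\le\delta^2$, and put
$$\mathbf y(t)=\Phi_{t,s}(y),\qquad(\alpha(t),\beta(t))=\nabla V(t,\mathbf y(t)).$$
Then $|\mathbf y(t)-\bar{\mathbf y}(t)|=O(\delta^2)$, and $(\alpha,\beta)$ is bounded uniformly in $y$ and $\delta$. Denote the mean over $[s,s+\delta]$ by $\langle\cdot\rangle$. We have

$$
\begin{aligned}
&\nabla W_\delta(y)=\langle D\Phi_{t,s}(y)^\top\beta(t)\rangle=\langle\beta\rangle+O(\delta),\\
&\langle\alpha+\beta\cdot F(t,\mathbf y,u)\rangle\ge0\qquad(u\in U_0),\\
&\langle\alpha+\beta\cdot\bar F(t,\mathbf y)\rangle=\delta^{-1}\big(V(s+\delta,\mathbf y(s+\delta))-V(s,y)\big)=O(\delta).
\end{aligned}\tag{4.4}
$$

The first line follows by differentiating under the integral, since $D\Phi_{t,s}=I+O(\delta)$. The second follows from (4.3). The third follows from the chain rule and Lemma 4.1(a),(d).

Now let $\delta\to0$, with $y$ varying as above, along any sequence for which $(\langle\alpha\rangle,\langle\beta\rangle)$ has a limit $(\alpha^*,\beta^*)$. By (2.1), this limit lies in $\partial V(s,\bar{\mathbf y}(s))$. Since $s$ is regular, the last two lines of (4.4) give

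$$
\alpha^*+\beta^*\cdot F(s,\bar{\mathbf y}(s),u)\ge0\quad(u\in U_0),\qquad\alpha^*+\beta^*\cdot\bar F(s,\bar{\mathbf y}(s))=0.
$$

The inequality extends to $U$ by continuity, so $\beta^*\in\Gamma_j(s)$.

Thus the gradients $\nabla W_\delta(y)$ are bounded, and all their cluster points as $\delta\to0$ lie in $\Gamma_j(s)$. For small $\delta$ they therefore lie in $\Gamma_j(s)+\varepsilon\mathbb B$ for all generic $y$ with $|y-\bar{\mathbf y}(s)|\le\delta^2$. Formula (2.1) concludes the proof. ∎

### 4.3. Approximate multipliers

For $0<\varepsilon\le1$, let $D_\varepsilon(t)$ be the closed convex hull of the Jacobians $D_y\bar F(t,y)$ that exist at points with $|y-\bar{\mathbf y}(t)|\le\varepsilon$. Let $\mathcal M_\varepsilon$ be the set of triples $(\lambda,\xi,A)$ such that

- $\lambda_i\ge0$ and $\lambda_i\psi_i(\bar{\mathbf y}(t_i))=0$ for $1\le i\le m+1$, and $\sum_i\lambda_i=1$;
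- $\xi_i\in\partial\psi_i(\bar{\mathbf y}(t_i))+\varepsilon\mathbb B$ for $1\le i\le m+1$;
- $A\in L^2(0,T;\mathbb R^{N\times N})$ and $A(t)\in D_\varepsilon(t)$ a.e.

Given such a triple, let $R(t,s)$ be the transition matrix of $\dot v=A(t)v$. For $1\le j\le m$ and $t\in[t_{j-1},t_j]$, set

$$
q_j=\sum_{i=j}^{m+1}\lambda_i,\qquad p_j(t)=\sum_{i=j}^{m+1}\lambda_i\,R(t_i,t)^\top\xi_i.\tag{4.5}
$$

**Lemma 4.3.** *Let $W_k=W_{j_k,s_k,\delta_k}$ for $k=1,\dots,n$, where $j_k\le j_{k+1}$ and $s_k+\delta_k\le s_{k+1}$. For every $\varepsilon\in(0,1]$, there is a triple in $\mathcal M_\varepsilon$ such that*
$$
p_{j_k}(s_k)\in q_{j_k}\,\partial W_k(\bar{\mathbf y}(s_k))+\varepsilon\mathbb B,\qquad k=1,\dots,n.
$$

*Proof.* Let $K_k=\partial W_k(\bar{\mathbf y}(s_k))+\frac\varepsilon2\mathbb B$, and let $\sigma_k(v)=\max_{\kappa\in K_k}\kappa\cdot v$.

**Step 1. A finite-dimensional minimum.** For $b=(b_1,\dots,b_n)\in(\mathbb R^N)^n$, consider the arc that starts from $Y_0=\bar{\mathbf y}(0)$, follows $\bar F$, and jumps by $-b_k$ at time $s_k$. Simultaneous jumps are made in the order of their indices. For $i\ge1$, let $Y_i=Y_i(b)$ be its position at time $t_i$, after the jumps with $j_k\le i$ and before the others. In particular $Y_{m+1}=Y_m$. Define

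$$
c_i(b)=\sum_{k:\,j_k\le i}\sigma_k(b_k),\qquad J(b)=\max_{1\le i\le m+1}\big(\psi_i(Y_i(b))+c_i(b)\big).
$$

Clearly $J(0)=0$. We claim that $J\ge0$ on a closed ball $|b|\le r$ with $r>0$.

Let $y^-$ and $y^+=y^--b_k$ be the positions just before and just after the $k$-th jump, and let $j=j_k$. For small $b$, both are close to $\bar{\mathbf y}(s_k)$. By (4.1) and (C1),

$$
V_j(s_k,y^-)\le W_k(y^-)\le W_k(y^+)+\sigma_k(b_k)\le V_j\big(s_k+\delta_k,\Phi_{s_k+\delta_k,s_k}(y^+)\big)+\sigma_k(b_k).
$$

The last point lies on the arc and is reached before the next jump. On the remaining pieces of the arc, $V_j$ is nondecreasing. Adding these inequalities over $[t_{j-1},t_j]$ and using Lemma 4.1(c), we find that $a_j:=V_j(t_{j-1},Y_{j-1})+c_{j-1}$ satisfies

$$
a_j\le V_j(t_j,Y_j)+c_j=\max\big(\psi_j(Y_j)+c_j,\ a_{j+1}\big),\qquad1\le j\le m.
$$

Since $a_1=0$ and $a_{m+1}=\psi_{m+1}(Y_{m+1})+c_{m+1}$, the claim follows.

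**Step 2. Smoothing.** Let $\rho$ be a smooth probability density supported in $\mathbb B$, and put
$$F^\eta(t,y)=\int\bar F(t,y-\eta v)\,\rho(v)\,dv.$$
Define $Y_i^\eta$ and $J^\eta$ as in Step 1, with $F^\eta$ in place of $\bar F$. The maps $Y_i^\eta$ are of class $C^1$. By Gronwall's lemma, $J^\eta\to J$ uniformly on $|b|\le r$ as $\eta\to0$.

Let $b^\eta$ minimize $J^\eta(b)+|b|^2$ on this ball. By Step 1,

$$
|b^\eta|^2\le J^\eta(0)-J^\eta(b^\eta)\le2\sup_{|b|\le r}|J^\eta(b)-J(b)|\longrightarrow0.
$$

The corresponding arcs $\mathbf y^\eta$ thus converge uniformly to $\bar{\mathbf y}$. Fix $\eta$ so small that

- $|b^\eta|<\min(r,\varepsilon/4)$;
- $\eta+|\mathbf y^\eta(t)-\bar{\mathbf y}(t)|\le\varepsilon$ for all $t$;
- $\partial\psi_i(Y_i^\eta(b^\eta))\subset\partial\psi_i(\bar{\mathbf y}(t_i))+\varepsilon\mathbb B$ for all $i$;
- no index $i$ with $\psi_i(\bar{\mathbf y}(t_i))<0$ attains the maximum in $J^\eta(b^\eta)$.

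**Step 3. Fermat's rule.** Put $A(t)=D_yF^\eta(t,\mathbf y^\eta(t))$. This matrix is an average of Jacobians of $\bar F(t,\cdot)$ at points within $\varepsilon$ of $\bar{\mathbf y}(t)$, so $A(t)\in D_\varepsilon(t)$ a.e. At $b^\eta$, the derivative of $Y_i^\eta$ with respect to $b_k$ is $-R(t_i,s_k)$ if $j_k\le i$, and zero otherwise.

Apply (C2) to $J^\eta+|\cdot|^2$ at the interior minimizer $b^\eta$. We obtain convex weights $\lambda_i$, carried by the indices attaining the maximum, together with $\xi_i\in\partial\psi_i(Y_i^\eta(b^\eta))$ and $\kappa_{ik}\in K_k$, such that

$$
0=\sum_{i=j_k}^{m+1}\lambda_i\big(-R(t_i,s_k)^\top\xi_i+\kappa_{ik}\big)+2b_k^\eta,\qquad k=1,\dots,n.
$$

By the choice of $\eta$, the triple $(\lambda,\xi,A)$ belongs to $\mathcal M_\varepsilon$. As $K_k$ is convex, the last display gives $p_{j_k}(s_k)\in q_{j_k}K_k+2b_k^\eta$. The lemma follows, since $q_{j_k}\le1$ and $2|b_k^\eta|\le\varepsilon/2$. ∎

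## 5. Proof of the main results

**Step 1. Compactness.** The admissible matrices $A$ in $\mathcal M_\varepsilon$ form a convex, norm-closed subset of $L^2$ that is bounded in $L^\infty$. With the weak $L^2$ topology on $A$, each $\mathcal M_\varepsilon$ is therefore a compact subset of the compact metrizable space $\mathcal M_1$.

The quantities $q_j$ and $p_j(s)$ are continuous on $\mathcal M_1$. Indeed, if $A_n\rightharpoonup A$, the matrices $R_n(\cdot,s)$ are equi-Lipschitz. Every uniform limit of a subsequence solves $R(t,s)=I+\int_s^tA(\tau)R(\tau,s)\,d\tau$, and this equation has a unique solution.

Let $\Sigma$ be a nonempty finite set of pairs $(j,s)$ with $s\in[t_{j-1},t_j]$. Let $\mathcal M_\varepsilon(\Sigma)$ consist of the triples in $\mathcal M_\varepsilon$ such that, for every $(j,s)\in\Sigma$,

$$
\begin{aligned}
p_j(s)&\in q_j\,\partial_yV_j(s,\bar{\mathbf y}(s))+\varepsilon\mathbb B,\\
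p_j(s)&\in q_j\,\Gamma_j(s)+\varepsilon\mathbb B\qquad\text{if }s\text{ is regular}.
\end{aligned}
$$

This set is closed. To see that it is nonempty, order $\Sigma$ lexicographically. For each pair list $W_{j,s,0}$, followed by $W_{j,s,\delta}$ if $s$ is regular. Choose $\delta>0$ so that Lemma 4.2 holds with $\varepsilon/2$, and so that $s+\delta$ exceeds neither $t_j$ nor the time of the next pair. Lemma 4.3, applied with $\varepsilon/2$, then provides an element of $\mathcal M_\varepsilon(\Sigma)$.

The sets $\mathcal M_\varepsilon(\Sigma)$ decrease as $\Sigma$ grows and $\varepsilon$ decreases. They thus have the finite intersection property, and hence a common element $(\lambda,\xi,A)$. For this element, $\xi_i\in\partial\psi_i(\bar{\mathbf y}(t_i))$ and $A(t)\in\bigcap_nD_{1/n}(t)$ a.e. Moreover,

$$
p_j(s)\in q_j\,\partial_yV_j(s,\bar{\mathbf y}(s))\quad\text{for every }s\in[t_{j-1},t_j],\tag{5.1}
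$$

$$
p_j(s)\in q_j\,\Gamma_j(s)\quad\text{for every regular }s\in(t_{j-1},t_j).\tag{5.2}
$$

**Step 2. Multipliers and co-state equation.** Set $\lambda_0=\lambda_{m+1}$, and let $\bar{\mathbf p}$ be the $x$-component of $p_j$ on $I_j$. Then (i) holds, and $\mathbf q=q_j$ on $I_j$. By (4.5), each $p_j$ is Lipschitz and

$$
\dot p_j=-A^\top p_j,\qquad p_j(t_j)=p_{j+1}(t_j)+\lambda_j\xi_j\quad(j<m),\qquad p_m(T)=\lambda_m\xi_m+\lambda_0\xi_{m+1}.\tag{5.3}
$$

For fixed $p$, the linear map $M\mapsto-M^\top p$ sends $D_y\bar F(t,y)$ to the gradient of $y\mapsto-p\cdot\bar F(t,y)$. Since $A(t)\in D_{1/n}(t)$ for all $n$, formula (2.1) gives

$$
\dot p_j(t)\in\partial_y\big({-p_j(t)}\cdot\bar F(t,\cdot)\big)(\bar{\mathbf y}(t))\quad\text{a.e.}\tag{5.4}
$$

In the case of Theorem 3.1, $\bar F$ does not depend on $z$. The $z$-component of $\xi_i$ is $0$ for $i\le m$ and $-1$ for $i=m+1$. Hence (5.3) and (5.4) give $p_j=(\bar{\mathbf p},-\lambda_0)$ on $I_j$. In the case of Theorem 3.2, $p_j=\bar{\mathbf p}$ on $I_j$ and $\ell=0$. In both cases,

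$$
-p_j(t)\cdot F(t,y,u)=H(t,x,u,\bar{\mathbf p}(t),-\lambda_0),\qquad t\in I_j,
$$

so (5.3) and (5.4) yield (ii).

**Step 3. Maximality and sensitivity.** By Lemma 4.1(a), the one-sided limits $w(t_i^-,\cdot)$ and $w(t_i^+,\cdot)$ are $V_i(t_i,\cdot)$ and $V_{i+1}(t_i,\cdot)$. Thus (5.1) contains all the partial sensitivity relations of both theorems.

Let $s\in(t_{j-1},t_j)$ be regular. By (5.2), we have $p_j(s)=q_j\beta$ with $\beta\in\Gamma_j(s)$. Multiplying (4.2) by $q_j\ge0$ gives (iii) at time $s$, together with

$$
(\mathcal H[s],p_j(s))\in q_j\,\partial V_j(s,\bar{\mathbf y}(s)).\tag{5.5}
$$

Finally, let $t\in I_j$ be arbitrary. Choose regular times $s_n\to t$ in $(t_{j-1},t_j)$ along which the bounded sequence $\mathcal H[s_n]$ converges, taking $s_n=t$ if $t$ is regular. Call the limit $\mathbf h(t)$. Since $\partial V_j$ has closed graph, (5.5) gives

$$
(\mathbf h(t),p_j(t))\in q_j\,\partial V_j(t,\bar{\mathbf y}(t)).
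$$

This is the general sensitivity relation of both theorems. By construction, $\mathbf h(t)=\mathcal H[t]$ at every regular time and at every continuity point of $\mathcal H[\cdot]|_{I_j}$. If $f$ and $\ell$ are continuous, every point of $I_j$ is such a continuity point, because $U$ is compact. Theorems 3.1 and 3.2 are proved. ∎
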